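\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\lcm}{lcm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Robustness of the Ramanujan periodic transform]{A short proof of the robustness of the Ramanujan periodic transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ramanujan periodic transform (RPT) of Chen and Wu estimates the periods of a signal by $l_1$ penalized regression on Ramanujan sums. They proved that it is robust to envelope fluctuation, jitter and Gaussian noise by constructing a dual certificate in each case. We derive all three theorems, with the same constants, from one comparison: if a coefficient vector uses a spurious period, then projecting its fit onto the true periods lowers the objective. The proof needs no dual certificate, no subdifferential and no earlier result on the Lasso.
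\end{abstract}

\maketitle

\section{Introduction}

Many recorded signals are superpositions of a few repeating patterns. An electrocardiogram taken on the abdomen during pregnancy, for instance, contains the heartbeats of both mother and fetus. Each heartbeat leaves a comb of harmonics in the spectrogram, and the spacing of that comb is the heart rate. To measure such spacings, Chen and Wu \cite{CW} introduced the \emph{Ramanujan periodic transform} (RPT). The combs are never exactly periodic, for three reasons:
\begin{enumerate}
\item[(P1)] their heights are modulated by an envelope;
\item[(P2)] their teeth are displaced by jitter;
\item[(P3)] they are contaminated by noise.
\end{enumerate}
The main theorems of \cite{CW} treat (P1)--(P3) in turn. Each gives conditions under which the RPT has a unique output, reports no spurious period, and finds every sufficiently strong true period.

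The known proofs of results of this kind exclude spurious periods by solving the optimality system of the Lasso. One may ask whether this is necessary, since a vector can be ruled out simply by exhibiting a better one. In this paper we show that orthogonal projection supplies the better vector. This gives a short, self-contained proof of \cite[Theorems 1--3]{CW}. For Gaussian noise, the argument in \cite{CW} establishes each of the two conclusions with the stated probability; we obtain that probability for both together.

Throughout, $\phi$ is the Euler totient function and $\Phi(n)=\phi(1)+\dots+\phi(n)$. For a matrix, $\norm{\cdot}_\infty$ is the largest $l_1$ norm of a row, which is the operator norm on $l_\infty$. An index set used as a subscript selects entries of a vector or columns of a matrix. A maximum over the empty set is $0$.

Section~\ref{sec:background} defines the RPT and reviews the existing proofs. Section~\ref{sec:theory} contains our proof, and Section~\ref{sec:discussion} records some by-products.

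\section{Mathematical background}\label{sec:background}

\subsection{Ramanujan periodic transform}

Periodicity transforms go back to Sethares and Staley \cite{SS}. The dictionary below was developed by Vaidyanathan and Tenneti \cite{V,TV}.

\begin{definition}[Ramanujan dictionary]
For an integer $p\geq1$, the Ramanujan sum is the real $p$-periodic sequence
\[
c_p(n)=\sum_{1\leq a\leq p,\ \gcd(a,p)=1}\exp(2\pi\mathrm{i}an/p).
\]
Let $C_{p,N}$ be the matrix with entries $c_p(n-s)$, where $0\leq n<N$ and $0\leq s<\phi(p)$, and let $C_p=C_{p,p}$. Given a largest period $P_{max}$ and a positive function $\zeta$, set
\[
B=\begin{bmatrix}C_{1,N}/\zeta(1)&\cdots&C_{P_{max},N}/\zeta(P_{max})\end{bmatrix}\in\mathbb{R}^{N\times\Phi(P_{max})}.
\]
\end{definition}

We denote the columns of $B$ by $b_j$, and say that those in the $p$-th block have period $p$. The corresponding block of a coefficient vector $x$ is denoted by $x_{[p]}$.

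\begin{definition}[RPT \cite{CW}]
Given $\tilde y\in\mathbb{R}^N$ and $\lambda>0$, the RPT returns a minimizer $\hat x$ of
\[
F(x)=\tfrac12\norm{\tilde y-Bx}_2^2+\lambda\norm{x}_1 .
\]
We say that $\hat x$ \emph{identifies} the period $p$ if $\hat x_{[p]}\neq0$.
\end{definition}

This program is an instance of the Lasso \cite{Tib96}. A minimizer exists because $F$ is continuous and $F(x)\geq\lambda\norm{x}_1$.

\subsection{Existing proofs}

Chen and Wu follow the primal-dual witness method of Wainwright \cite{W}, which remains in standard use; see \cite{MP} for a recent example. After bounding two matrix quantities by Weyl's inequality and an eigenvector expansion, they take the following steps for each of (P1)--(P3).
\begin{enumerate}
\item[(S1)] Solve the problem restricted to the true periods, and obtain a subgradient from its Karush--Kuhn--Tucker (KKT) conditions.
\item[(S2)] Extend this subgradient by solving the KKT system of the full problem, and check that the extension is strictly feasible.
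\item[(S3)] Pass from the minimizer so constructed to all minimizers, using \cite[Lemma 1]{Tib13}.
\end{enumerate}
The underlying deterministic criterion, which is Proposition~\ref{prop:main} below in our setting, is in substance that of Tropp \cite[Lemma 6]{Tr06}, \cite{Tr09}. His proof also begins with (S1), and then perturbs the restricted minimizer. The shortest earlier proof we know is due to van de Geer and B\"uhlmann \cite[Lemmas 6.1 and 6.2]{GB}, who present it without noise. It avoids the restricted problem, but still eliminates between the two blocks of the KKT system, arriving at an identity for the norm of the vector called $q$ below. Guarantees for Basis Pursuit and orthogonal matching pursuit over periodic dictionaries can be found in \cite{SA}.

The closest precedent for our argument is Tropp's treatment of noiseless Basis Pursuit \cite{Tr04}. He rewrites a competing representation in terms of the true columns and observes that its $l_1$ norm drops. There the fit is unchanged. We apply the same map to an arbitrary vector in the penalized problem, and note that the squared error can rise by at most one inner product with the perturbation. The resulting inequality \eqref{eq:compare} replaces (S1)--(S3).

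\section{Theoretical results}\label{sec:theory}

We use the constants of \cite{CW}. The clean signal is $y=Bx^*$, where the nonzero blocks of $x^*$ have periods $p_1<\dots<p_l$. Write
\[
y=\sum_{i=1}^l y_i,\qquad y_i=C_{p_i,N}\,x^*_{[p_i]}/\zeta(p_i),\qquad \beta_i=\norm{x^*_{[p_i]}}_\infty .
\]
Let $S$ index all the columns of periods $p_1,\dots,p_l$, and let $n_S=|S|$. For columns $b_j,b_k$ of periods $p,p'$, continued periodically, consider the truncated correlations\footnote{Here $b_j(n)$ is the $n$-th entry of the column, counted from $1$. This is the sense in which these sums are used in \cite{CW}.}
\begin{equation}\label{eq:trunc}
\Big|\sum_{n=1}^m b_j(n)b_k(n)\Big|,\qquad 0\leq m<\lcm(p,p').
\end{equation}
Let $M_{S,S}$ be their maximum over $j,k\in S$, let $M_{S,S^c}$ be their maximum over $j\in S$ and $k\notin S$, and let $M=\max\{M_{S,S},M_{S,S^c}\}$. With $\mu_i$ the least eigenvalue of $C_{p_i}^TC_{p_i}$, put
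\[
K=\min_i\Big\lfloor\frac N{p_i}\Big\rfloor\frac{\mu_i}{\zeta(p_i)^2}-n_SM .
\]
All three theorems assume that $N$ is large enough to give $K>n_S^2M_{S,S^c}$. We assume this from now on, so that
\[
K>0\qquad\text{and}\qquad\theta:=n_S^2M_{S,S^c}/K<1 .
\]

The first lemma is all that we need about Ramanujan sums.

\begin{lemma}\label{lem:gram}
For all vectors $u$ indexed by $S$ and $v$ indexed by $S^c$,
\[
\langle B_Su,B_{S^c}v\rangle\leq M_{S,S^c}\norm{u}_1\norm{v}_1
\qquad\text{and}\qquad
\norm{B_Su}_2^2\geq K\norm{u}_2^2 .
\]
\end{lemma}

\begin{proof}
If $b_j$ and $b_k$ have periods $p\neq p'$, then $b_j(n)b_k(n)$ is a combination of exponentials with frequencies $a/p+a'/p'$, both fractions being reduced. No such frequency is an integer, so the product sums to zero over any $\lcm(p,p')$ consecutive values of $n$. Hence $|b_j^Tb_k|$ is one of the numbers \eqref{eq:trunc}, which gives the first claim. Since $C_{p_i,N}$ contains $\lfloor N/p_i\rfloor$ copies of $C_{p_i}$, it also gives
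\[
\norm{B_Su}_2^2\geq\sum_{i=1}^l\Big\lfloor\frac N{p_i}\Big\rfloor\frac{\mu_i}{\zeta(p_i)^2}\norm{u_{[p_i]}}_2^2-M\norm{u}_1^2 .
\]
Now use $\norm{u}_1^2\leq n_S\norm{u}_2^2$.
\end{proof}

In particular $G:=B_S^TB_S$ is positive definite. Let $Q=I-B_SG^{-1}B_S^T$ be the orthogonal projection onto the orthogonal complement of the range of $B_S$. We measure the perturbation $w=\tilde y-y$ by the two numbers
\[
\eta=\norm{B_{S^c}^TQw}_\infty,\qquad\rho=\norm{G^{-1}B_S^Tw}_\infty .
\]

\begin{proposition}\label{prop:main}
If $\eta<\lambda(1-\theta)$, then $F$ has a unique minimizer $\hat x$. It vanishes outside $S$, and it identifies every $p_i$ with $\beta_i>\rho+\lambda\norm{G^{-1}}_\infty$.
\end{proposition}

\begin{proof}
Take any $x=(u,v)$, split according to $S$ and $S^c$. Decompose the spurious part of its fit as
\[
B_{S^c}v=B_Sh+q,\qquad q=QB_{S^c}v .
\]
By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:shrink}
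\frac K{n_S}\norm{h}_1^2\leq\norm{B_Sh}_2^2=\langle B_Sh,B_{S^c}v\rangle\leq M_{S,S^c}\norm{h}_1\norm{v}_1 ,
\end{equation}
so $\norm{h}_1\leq\theta\norm{v}_1$. Compare $x$ with $x'=(u+h,0)$. We have $Bx=Bx'+q$, and $q$ is orthogonal to both $y$ and $Bx'$. Also $\langle w,q\rangle=\langle B_{S^c}^TQw,v\rangle\leq\eta\norm{v}_1$. Expanding the square therefore gives
\begin{equation}\label{eq:compare}
\begin{aligned}
F(x)-F(x')&=\tfrac12\norm{q}_2^2-\langle w,q\rangle+\lambda\big(\norm{u}_1+\norm{v}_1-\norm{u+h}_1\big)\\
&\geq\big(\lambda(1-\theta)-\eta\big)\norm{v}_1 .
\end{aligned}
\end{equation}
Thus every minimizer has $v=0$. On that subspace $F$ is strictly convex, because $G$ is positive definite, so the minimizer $\hat x$ is unique.

Let $r=\tilde y-B\hat x$. Adding $t$ to $\hat x_j$ changes the quadratic term of $F$ by $-t\,b_j^Tr+O(t^2)$ and the penalty by at most $\lambda|t|$. Hence $|b_j^Tr|\leq\lambda$ for every $j$. Applying $G^{-1}B_S^T$ to $B_S(\hat x_S-x_S^*)=w-r$, we get
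\[
\norm{\hat x_S-x_S^*}_\infty\leq\rho+\lambda\norm{G^{-1}}_\infty .
\]
If $\beta_i$ exceeds the right-hand side, then $\hat x_{[p_i]}\neq0$.
\end{proof}

It remains to bound $\eta$ and $\rho$ for (P1)--(P3). For $z\in\mathbb{R}^N$, write
\[
M^1_{S,z}=\norm{B_{S^c}^TQ}_\infty\norm{z}_\infty,\qquad
M^2_{S,z}=\norm{G^{-1}B_S^T}_\infty\norm{z}_\infty .
\]

\begin{theorem}[Robustness to an envelope]\label{thm:envelope}
Let $\tilde y=\operatorname{diag}(e_1,\dots,e_N)\,y$ and $\epsilon=\max_n|e_n-1|$. If $\epsilon M^1_{S,y}<\lambda(1-\theta)$, then $F$ has a unique minimizer. It vanishes outside $S$, and it identifies every $p_i$ with
\[
\beta_i>\epsilon M^2_{S,y}+\lambda\norm{G^{-1}}_\infty .
\]
\end{theorem}

\begin{proof}
Since $\norm{w}_\infty\leq\epsilon\norm{y}_\infty$, we have $\eta\leq\epsilon M^1_{S,y}$ and $\rho\leq\epsilon M^2_{S,y}$. Apply Proposition~\ref{prop:main}.
\end{proof}

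Jitter is modeled in \cite{CW} by block diagonal permutation matrices. The block structure is not needed.

\begin{theorem}[Robustness to jitter]\label{thm:jitter}
Let $\tilde y=\sum_{k=1}^lV_ky_k$, where the $V_k$ are permutation matrices. If $2\sum_kM^1_{S,y_k}<\lambda(1-\theta)$, then $F$ has a unique minimizer. It vanishes outside $S$, and it identifies every $p_i$ with
\begin{equation}\label{eq:jitter}
\beta_i>2\sum_{k=1}^lM^2_{S,y_k}+\lambda\norm{G^{-1}}_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Since $\norm{w}_\infty\leq2\sum_k\norm{y_k}_\infty$, we have $\eta\leq2\sum_kM^1_{S,y_k}$ and $\rho\leq2\sum_kM^2_{S,y_k}$. Apply Proposition~\ref{prop:main}.
\end{proof}

For additive noise, let $C=\max_j\norm{b_j}_2^2$ and $d=\Phi(P_{max})-n_S$. As in \cite{CW}, the statement involves $\log d$ and so presupposes $d\geq1$.

\begin{theorem}[Robustness to Gaussian noise]\label{thm:noise}
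Let $\tilde y=y+w$ with $w\sim\mathcal N(0,\sigma^2I)$, and put
\[
\delta=d\exp\Big(-\frac{\lambda^2(1-\theta)^2}{2C\sigma^2}\Big).
\]
With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item[a)] $F$ has a unique minimizer, and it vanishes outside $S$;
\item[b)] this minimizer identifies every $p_i$ with $\beta_i>\tau+\lambda\norm{G^{-1}}_\infty$, where
\[
\tau=\frac1K\sqrt{\lambda^2(1-\theta)^2+2C\sigma^2(\log n_S-\log d)} .
\]
\end{enumerate}
\end{theorem}

The usual tail bound lets each of $\eta$ and $\rho$ be too large with probability $\delta$, and so yields only $1-2\delta$. To reach $1-\delta$ we use their independence, together with the classical comparison of a square with its inscribed disc.

\begin{proof}
We may assume $\delta<1$. Let $Z\in\mathbb{R}^m$ be a centered Gaussian vector whose entries have variance at most $s^2$, where $s>0$. Let $Z'$ be an independent copy, and let $t=s\sqrt{2\log(m/\delta)}$. In polar coordinates, $\mathbb P(Z_j^2+Z_j'^2\geq t^2)\leq\exp(-t^2/(2s^2))=\delta/m$. Hence
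\begin{equation}\label{eq:gauss}
\mathbb P(\norm{Z}_\infty<t)^2\geq\mathbb P\big(Z_j^2+Z_j'^2<t^2\text{ for all }j\big)\geq1-\delta .
\end{equation}

The $d$ entries of $B_{S^c}^TQw$ have variances $\sigma^2\norm{Qb_j}_2^2\leq C\sigma^2$. The $n_S$ entries of $G^{-1}B_S^Tw$ have variances $\sigma^2(G^{-1})_{jj}\leq\sigma^2/K\leq C\sigma^2/K^2$; both inequalities follow from Lemma~\ref{lem:gram}, the second because $K\leq\norm{b_j}_2^2$ for $j\in S$. With these variance bounds, $t$ equals $\lambda(1-\theta)$ for the first vector and $\tau$ for the second. The two vectors are jointly Gaussian and, as $QB_S=0$, uncorrelated. They are therefore independent, and \eqref{eq:gauss} gives
\[
\mathbb P\big(\eta<\lambda(1-\theta),\ \rho<\tau\big)\geq\sqrt{1-\delta}\,\sqrt{1-\delta}=1-\delta .
\]
Apply Proposition~\ref{prop:main} on this event.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

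We have obtained the three robustness theorems for the RPT from the comparison \eqref{eq:compare}. Replacing the spurious part of a fit by its projection saves at least $\lambda(1-\theta)$ in penalty per unit of spurious $l_1$ mass, and costs at most $\eta$ per unit in fit. We close with three comments, none of which is needed above.

First, \eqref{eq:shrink} shows that $n_S^2$ can be replaced by $n_S$, both in the standing assumption and in $\theta$. This is the mutual coherence constant of \cite[Corollary 4.1 and Theorem 5.1]{GB}.

Second, \eqref{eq:compare} holds for every $x$, so it also covers a numerical solver that stops early. If $\eta<\lambda(1-\theta)$, then
\[
\norm{x_{S^c}}_1\leq\frac{F(x)-\min F}{\lambda(1-\theta)-\eta}\qquad\text{for all }x .
\]

Third, we have kept condition \eqref{eq:jitter} as it appears in \cite{CW}, but it is never satisfied, because $\beta_i=\norm{G^{-1}B_S^Ty_i}_\infty\leq M^2_{S,y_i}$. Proposition~\ref{prop:main} provides a usable substitute. Suppose the jitter changes at most $J\geq1$ entries of $y$, and let $Y=\sum_k\norm{y_k}_\infty$. Then $\norm{w}_2\leq2Y\sqrt J$. The rows of $B_{S^c}^TQ$ and $G^{-1}B_S^T$ have Euclidean norms at most $\sqrt C$ and $1/\sqrt K$ respectively, so $\eta\leq2Y\sqrt{CJ}$ and $\rho\leq2Y\sqrt{J/K}$. Also $\norm{G^{-1}}_\infty\leq\sqrt{n_S}/K$. Thus, if $\theta<1/3$ and $\lambda=3Y\sqrt{CJ}$, the RPT reports no spurious period and identifies every $p_i$ with
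\[
\beta_i>2Y\sqrt{J/K}+3Y\sqrt{n_SCJ}/K .
\]
Each $C_p$ has linearly independent columns \cite{V}, so $K$ and $C$ both grow linearly in $N$ when $x^*$, $\zeta$ and $P_{max}$ are fixed. The threshold is then $O(\sqrt{J/N})$. For long signals, all the periods are therefore found as long as the jitter affects a sufficiently small fraction of the samples.

\end{document}
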